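\documentclass{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[english]{babel}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\aff}{\mathcal F}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\renewcommand{\i}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

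\title{An irreducible M-matrix plus a positive rank one matrix is D-stable up to cycle affinity $2\pi$, and in general no further}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $A$ be an M-matrix and let $v,w$ be nonzero nonnegative vectors such that $A$, bordered by $v$ and $w$, has a symmetric zero pattern. If the cycle affinities of the bordered matrix are at most $F>0$, then all nonzero eigenvalues of $D(A+vw^T)$, with $D$ positive diagonal, are shown to satisfy $|\arg\lambda|<2\arctan(F/2\pi)$. When the order of $A$ is unrestricted, every point of this sector occurs. This settles the conjecture of Bierkens and Ran that $A+vw^T$ is D-stable if $A$ is symmetric with a simple zero eigenvalue and $v,w>0$. The conjecture fails already in order three. It holds in every order if the Hilbert projective distance between $v$ and $w$ is at most $2\pi$, and no larger constant will do.
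\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
Let $A\in\R^{n\times n}$ be an M-matrix, let $v,w\in\R^n$ be nonzero and nonnegative, and put $B=A+vw^T$. Bierkens and Ran \cite{BR} proved that $B$ has positive principal minors if $A$ is singular and irreducible, and they asked when $B$ is D-stable. They showed that D-stability holds for $v,w>0$ if a single diagonal scaling makes both $A$ and $vw^T$ symmetric, and they gave an unstable nonsymmetric example. They then conjectured that the symmetry of $A$ alone is enough: \emph{if $A$ is a symmetric singular M-matrix with a simple zero eigenvalue and $v,w>0$, then $B$ is D-stable} \cite[Conjecture 2.16]{BR}. Behind this conjecture lies a quantitative question.

\begin{problem}
\label{prob:main}
\begin{itemize}
\item[(i)] How far may $(A,v,w)$ depart from symmetry before D-stability can be lost?
\item[(ii)] For a given departure from symmetry, which complex numbers can be eigenvalues of $B$?
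\end{itemize}
\end{problem}

We answer both parts, with the departure from symmetry measured by the \emph{affinity} of the triple (Definition~\ref{def:affinity}). This number compares the two directions around the cycles of the bordered matrix, whose zero pattern we assume to be symmetric. For symmetric irreducible $A$ and $v,w>0$, it is the Hilbert projective distance
\[ d(v,w)=\log\max_{j,k}\frac{v_jw_k}{v_kw_j}. \]
Our main result (Theorem~\ref{thm:main}) says that the nonzero eigenvalues that occur with affinity at most $F$, over all orders $n$, form exactly the open sector
\begin{equation}
\label{eq:sector}
S(F)=\left\{\lambda\in\C\setminus\{0\}:\ |\arg\lambda|<2\arctan\frac{F}{2\pi}\right\},\qquad F>0.
\end{equation}
The affinity is invariant under diagonal scaling, and $S(2\pi)$ is the open right half plane. Hence a nonsingular $B$ is D-stable whenever the affinity is at most $2\pi$. In particular, the conjecture holds if the ratios $w_j/v_j$ differ by a factor of at most $e^{2\pi}\approx535.49$. This condition does not involve the order of $A$, its spectral gap, or the size of the perturbation. With any larger factor there are counterexamples (Section~\ref{sec:sharp}). If the affinity is unrestricted, the spectrum obeys no constraint beyond those imposed by positive principal minors, even for symmetric $A$ (Section~\ref{sec:minors}). Section~\ref{sec:further} contains two further consequences: a dimension-free bound on $e^{-tB}$ for symmetric $A$, and an interlacing inequality for nonreversible Markov chains of bounded affinity.

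The problem of \cite{BR} is discussed in Kushel's survey \cite{Kushel}. Anehila and Ran \cite{AR} used nonsymmetric matrices to disprove a second conjecture from \cite{BR}, namely that $A+tvw^T$ is stable for all large $t$. We know of no earlier resolution of the symmetric conjecture. Cycle affinities come from the thermodynamics of Markov chains \cite{Schnakenberg}. Ohga, Ito and Kolchinsky \cite{OIK}, proving a conjecture of Barato and Seifert \cite{BS}, showed that the eigenvalues of a Markov generator with affinities at most $F$ satisfy $|\Im\lambda|\le(F/2\pi)|\Re\lambda|$. The idea of tracing an eigenvalue to one cycle around which the eigenvector winds goes back to \cite{DD,KS}, and it was combined with affinities in \cite{KOI}. We use this idea too. Those results concern matrices whose off-diagonal entries have one sign, and for which stability is not in question. The term $vw^T$ destroys that sign pattern, and our bound takes the different form $|\Im\sqrt\lambda|<(F/2\pi)\Re\sqrt\lambda$.

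\subsection{Notation and definitions}
Inequalities between vectors or matrices are entrywise. We write $e_j$ for the unit vectors, $\one$ for the all-ones vector, $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\rho(H)$ for the spectral radius. An \emph{M-matrix} is a matrix $\gamma I-H$ with $H\ge0$ and $\gamma\ge\rho(H)$, so it may be singular; see \cite[Chapter 6]{BP}. A matrix $B$ is \emph{D-stable} if, for every positive diagonal matrix $D$, all eigenvalues of $DB$ have positive real part.

To a triple $(A,v,w)$ we attach weights $q_{jk}$, $j\ne k$, on the index set $\{0,1,\dots,n\}$:
\[ q_{jk}=-a_{jk},\qquad q_{j0}=v_j,\qquad q_{0k}=w_k\qquad(1\le j,k\le n). \]

\begin{definition}
\label{def:affinity}
The triple $(A,v,w)$ is \emph{admissible} if $A$ is an M-matrix, $v,w\ge0$ are nonzero, and $q_{jk}>0$ if and only if $q_{kj}>0$. A \emph{cycle} is a sequence $j_0,\dots,j_m=j_0$, with $m\ge2$ and $j_1,\dots,j_m$ distinct. The \emph{affinity} of an admissible triple is
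\[ \aff(A,v,w)=\max\ \log\prod_{l=1}^{m}\frac{q_{j_{l-1}j_l}}{q_{j_lj_{l-1}}}\ \ge 0, \]
where the maximum is over all cycles whose weights are positive.
\end{definition}

\subsection{Origin of the problem: algorithms with unknown update rates}
\label{sec:origin}
Motivated by a learning algorithm \cite{BK}, Bierkens and Ran considered the flow
\begin{equation}
\label{eq:ode}
\dot y=(I-yy^T)C(H-\lambda I)y,\qquad \dot\lambda=y^TC(H-\lambda I)y,\qquad |y|=1,
\end{equation}
whose equilibria are the real eigenpairs of $H\ge0$. The positive diagonal matrix $C$ represents unknown update rates, and the linearization at the Perron pair is governed by $C(\rho(H)I-H+yy^T)$. A matrix of the same kind governs differential temporal difference learning \cite{BWZ,AZ}. In Appendix~\ref{app:flow} we give a condition on $H$ alone that makes the Perron pair locally stable for every $C$. Its constant is again $2\pi$, and is again optimal.

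\subsection{General observations}
Let $(A,v,w)$ be admissible.

\begin{observation}
\label{obs:scaling}
For positive diagonal matrices $E,T$ and $t>0$, the triple $(EAT,tEv,Tw)$ is admissible and has the same affinity. Moreover, $T$ can be chosen so that $T^{-1}AT\one\ge0$.
\end{observation}

\begin{proof}
The class of M-matrices is invariant under positive diagonal scaling. Each $q_{jk}$ is multiplied by a factor depending on $j$ and a factor depending on $k$, and these cancel around a cycle. Since its zero pattern is symmetric, $A$ is, up to a permutation, a direct sum of irreducible M-matrices. Their Perron vectors form the diagonal of the required $T$.
\end{proof}

\begin{observation}
\label{obs:hilbert}
If $A$ is symmetric and $v,w>0$, then $\aff(A,v,w)\le d(v,w)$, with equality if $A$ is irreducible.
\end{observation}

\begin{proof}
A cycle avoiding $0$ contributes zero. A cycle $0,j,\dots,k,0$ contributes $\log(w_jv_k/v_jw_k)$.
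\end{proof}

Whenever $A+zI$ is invertible, we have
\begin{equation}
\label{eq:det}
\det(B+zI)=\det(A+zI)\,(1+G(z)),\qquad G(z)=w^T(A+zI)^{-1}v.
\end{equation}
The following facts are essentially \cite[Lemmas 1.4 and 2.10]{BR}.

\begin{observation}
\label{obs:real}
The matrix $B$ has no negative eigenvalue. It is nonsingular if $A$ is irreducible, and also if $\dim\ker A\le1$ and $v,w>0$.
\end{observation}

\begin{proof}
A nonsingular M-matrix has a nonnegative inverse. So \eqref{eq:det} is nonzero for $z>0$, and also for $z=0$ if $A$ is nonsingular. In the remaining cases $A$ has one-dimensional left and right kernels, spanned by $y_\ell,y_r\ge0$ with $y_\ell^Tv>0$ and $w^Ty_r>0$. If $Bx=0$, then multiplication by $y_\ell^T$ gives $w^Tx=0$. Hence $x$ is a multiple of $y_r$, and so $x=0$.
\end{proof}

\section{The case of bounded affinity}

The following theorem solves Problem~\ref{prob:main}. Its implications for D-stability are stated in Corollary~\ref{cor:dstable}.

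\begin{theorem}
\label{thm:main}
Let $F>0$, and let $S(F)$ be the sector \eqref{eq:sector}.
\begin{itemize}
\item[(i)] If $(A,v,w)$ is admissible with $\aff(A,v,w)\le F$, and $D$ is a positive diagonal matrix, then every nonzero eigenvalue of $D(A+vw^T)$ lies in $S(F)$.
\item[(ii)] Every point of $S(F)$ is an eigenvalue of $A+vw^T$ for some symmetric, irreducible, tridiagonal, singular M-matrix $A$ and some $v,w>0$ with $d(v,w)\le F$.
\end{itemize}
\end{theorem}

Part (i) rests on a sign property of the function $G$.

\begin{proposition}
\label{prop:sign}
Let $0<\theta<\pi/2$, and let $(A,v,w)$ be admissible with $\aff(A,v,w)\le2\pi\cot\theta$. If $z\ne0$ and $\arg z=2\theta$, then $A+zI$ is invertible and $\Im G(z)<0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
By Observation~\ref{obs:scaling} we may take $D=I$. Suppose that $\lambda\ne0$ is an eigenvalue outside $S(F)$. By Observation~\ref{obs:real} it is not real, so we may assume $\Im\lambda<0$. Put $z=-\lambda$ and $2\theta=\arg z=\pi-|\arg\lambda|$. Then $\cot\theta=\tan(|\arg\lambda|/2)\ge F/2\pi$. Proposition~\ref{prop:sign} and \eqref{eq:det} give $\det(B-\lambda I)\ne0$, a contradiction.
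\end{proof}

Part (ii) is proved in Section~\ref{sec:sharp}. Proposition~\ref{prop:sign} requires two lemmas. In a diagonal Lyapunov argument, row $j$ of $(A+zI)x=v$ would be multiplied by a fixed positive multiple of $\bar x_j$. We use instead a complex multiple of $\bar x_j$ that depends on the phase of $x_j$. The first lemma describes these multipliers.

Fix $\theta\in(0,\pi/2)$ and put
\[ u=\cot\theta,\qquad \kappa=e^{2\pi u},\qquad J=[\theta,\theta+\pi]+2\pi\Z. \]
Define $\alpha,\beta:\R\to\R$ by
\begin{equation}
\label{eq:ab}
(\alpha,\beta)(\phi)=
\begin{cases}
(2u\sin^2\phi,\ 1-u\sin2\phi), & \theta-\pi\le\phi\le\theta,\\[2pt]
e^{2u(\phi-\theta)}(\sin2\theta,\ -\cos2\theta), & \theta\le\phi\le\theta+\pi,
\end{cases}
\end{equation}
and by $(\alpha,\beta)(\phi+2\pi)=\kappa\,(\alpha,\beta)(\phi)$. The first line of \eqref{eq:ab} equals $(\sin2\theta,-\cos2\theta)$ at both endpoints, so $\alpha$ and $\beta$ are well defined and continuous. The function $\alpha$ is nonnegative and vanishes exactly on $2\pi\Z$. Its square root $g=\sqrt\alpha$ is continuous and piecewise smooth. Finally, let
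\[ p(\phi,\psi)=\alpha(\phi)\cos(\phi-\psi)+\beta(\phi)\sin(\phi-\psi). \]
This function is $2\pi$-periodic in $\psi$, and
\begin{equation}
\label{eq:p}
p(\phi+2\pi,\psi)=\kappa\,p(\phi,\psi),\qquad p(0,\psi)=-\sin\psi,\qquad p(\phi,\phi\pm\pi)=-\alpha(\phi).
\end{equation}

\begin{lemma}
\label{lem:kernel}
\begin{itemize}
\item[(i)] The function $\mu=\alpha\cos2\theta+\beta\sin2\theta$ is nonnegative and vanishes exactly on $J$.
\item[(ii)] If $|\phi-\psi|\le\pi$, then
\[ \Lambda(\phi,\psi):=2g(\phi)g(\psi)-p(\phi,\psi)-p(\psi,\phi)\ge0. \]
The inequality is strict if $|\phi-\psi|<\pi$ and the interval between $\phi$ and $\psi$ meets $J$ in a set of positive length.
\item[(iii)] If $\phi<2\pi\le\psi\le\phi+\pi$, then $p(\phi,\psi)\le0$.
\item[(iv)] There is a positive function $U$ on $(0,2\pi)$ such that $U(\phi)p(\phi,\psi)\le\alpha(\phi)U(\psi)$ for all $\phi,\psi\in(0,2\pi)$ with $|\phi-\psi|\le\pi$.
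\end{itemize}
\end{lemma}

\begin{proof}
Outside a discrete set we have
\begin{equation}
\label{eq:riccati}
\beta'=g^2-g'^2.
\end{equation}
Indeed, on the first interval in \eqref{eq:ab} both sides equal $-2u\cos2\phi$. On the second, $g'=ug$, and \eqref{eq:riccati} reduces to $(1-u^2)\sin2\theta=-2u\cos2\theta$.
\begin{itemize}
\item[(i)] On $[\theta,\theta+\pi]$ we have $\mu=0$. On $[\theta-\pi,\theta]$,
\[ \mu(\phi)=\sin2\theta+2u\sin\phi\,\sin(\phi-2\theta)=2u\sin^2(\phi-\theta). \]
\item[(ii)] By symmetry assume $\Delta=\phi-\psi\ge0$. If $\Delta=0$ then $\Lambda=0$, and if $\Delta=\pi$ then $\Lambda=(g(\phi)+g(\psi))^2$. Otherwise let $\sigma$ solve $\sigma''+\sigma=0$ with the same values as $g$ at $\psi$ and $\phi$, and put $h=g-\sigma$. By \eqref{eq:riccati} and integration by parts,
\[ \beta(\psi)-\beta(\phi)=\int_\psi^\phi(g'^2-g^2)=[\sigma\sigma']_\psi^\phi+\int_\psi^\phi(h'^2-h^2), \]
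where $\sin\Delta\,[\sigma\sigma']_\psi^\phi=(\alpha(\phi)+\alpha(\psi))\cos\Delta-2g(\phi)g(\psi)$. It follows that
\[ \Lambda(\phi,\psi)=\sin\Delta\int_\psi^\phi(h'^2-h^2)\ \ge\ \sin\Delta\left(\frac{\pi^2}{\Delta^2}-1\right)\int_\psi^\phi h^2, \]
by Wirtinger's inequality. On a subinterval of $J$ the function $g$ is a real exponential, so there it cannot coincide with $\sigma$. This gives strictness.
\item[(iii)] Here $\pi\le\phi<2\pi$. Since $g(2\pi)=0$, part (ii) and \eqref{eq:p} give $p(\phi,2\pi)\le-p(2\pi,\phi)=\kappa\sin\phi\le0$. Also $p(\phi,\phi+\pi)\le0$. Thus the sinusoid $p(\phi,\cdot)$ is nonpositive at both ends of $[2\pi,\phi+\pi]$. This interval is shorter than $\pi$, so the sinusoid is nonpositive throughout it.
\item[(iv)] Let $U(\phi)=\exp(-\int_\pi^\phi\beta/\alpha)$. Then $U$ is $C^1$ and piecewise smooth, and \eqref{eq:riccati} gives
\[ U''+U=\left(\frac\beta\alpha+\frac{g'}g\right)^2U\ge0. \]
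By variation of constants, for $|\psi-\phi|\le\pi$,
\[ U(\psi)-U(\phi)\cos(\psi-\phi)-U'(\phi)\sin(\psi-\phi)=\int_\phi^\psi\sin(\psi-s)\,(U''+U)(s)\,ds\ge0. \]
The left-hand side equals $U(\psi)-U(\phi)p(\phi,\psi)/\alpha(\phi)$. \qedhere
\end{itemize}
\end{proof}

The second lemma is a form of the classical construction of potentials from longest paths.

\begin{lemma}
\label{lem:weights}
Let $f_{jk}$, $j\ne k$, be real numbers indexed by a finite set, and call $(j,k)$ a \emph{negative arc} if $f_{jk}<0$. Suppose that
\begin{itemize}
\item[(a)] $\sum_{k\ne j}f_{jk}\le0$ for every $j$;
\item[(b)] $f_{kj}>0$ for every negative arc $(j,k)$;
\item[(c)] $\prod|f_{jk}|<\prod f_{kj}$ for every cycle of negative arcs, the products being over its arcs $(j,k)$.
\end{itemize}
Then all $f_{jk}$ vanish.
\end{lemma}

\begin{proof}
Give each negative arc the weight $(1+\varepsilon)|f_{jk}|/f_{kj}$. By (c) we can choose $\varepsilon>0$ so that the product of the weights around every cycle of negative arcs is at most $1$. Let $y_k\ge1$ be the largest product of weights along a walk of negative arcs ending in $k$, the empty walk included. The maximum exists, since deleting a cycle from a walk does not decrease the product. For a negative arc $(j,k)$ we get $y_k\ge(1+\varepsilon)y_j|f_{jk}|/f_{kj}$, so that $y_jf_{jk}+y_kf_{kj}>0$. Hence $y_jf_{jk}+y_kf_{kj}>0$ for every pair, unless $f_{jk}=f_{kj}=0$. By (a), the sum of these expressions over all pairs is nonpositive.
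\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
It suffices to derive a contradiction from
\begin{equation}
\label{eq:assume}
(A+zI)x=\xi v,\qquad x\ne0,\qquad \xi\ge0,\qquad \xi\,\Im(w^Tx)\ge0.
\end{equation}
The case $\xi=0$ then gives invertibility, and the case $\xi=1$ gives $\Im G(z)<0$.

By Observation~\ref{obs:scaling} we may assume that the row sums $s_j$ of $A$ are nonnegative. With $x_0=\xi$, the equation in \eqref{eq:assume} reads
\begin{equation}
\label{eq:row}
(s_j+z)x_j+\sum_{k\ne0,j}q_{jk}(x_j-x_k)-q_{j0}x_0=0,\qquad j=1,\dots,n.
\end{equation}
Write $x_j=r_je^{-\i\phi_j}$, with $r_j\ge0$, $0\le\phi_j<2\pi$ and $\phi_0=0$. For distinct $j,k\in\{0,\dots,n\}$ define
\[ f_{jk}=q_{jk}c_{jk},\qquad
c_{jk}=\begin{cases} r_j^2\alpha(\phi_j)-r_jr_k\,p(\phi_j,\phi_k), & k\ne0,\\ -r_jr_0\,p(\phi_j,0), & k=0.\end{cases} \]
We verify the hypotheses of Lemma~\ref{lem:weights}.

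\emph{Row sums.} Multiply \eqref{eq:row} by $(\alpha(\phi_j)-\i\beta(\phi_j))\bar x_j$ and take real parts. By Lemma~\ref{lem:kernel} (i),
\begin{equation}
\label{eq:rowsum}
\sum_{k\ne j}f_{jk}=-r_j^2\bigl(s_j\alpha(\phi_j)+|z|\mu(\phi_j)\bigr)\le0,\qquad j\ge1.
\end{equation}
Furthermore $f_{0k}=\xi w_kr_k\sin\phi_k=-\xi w_k\Im x_k$, so $\sum_kf_{0k}\le0$ by \eqref{eq:assume}. This is (a).

\emph{Pairs.} Choose $m_{jk}=-m_{kj}\in\{-1,0,1\}$ so that $\phi_{jk}:=\phi_k+2\pi m_{jk}$ satisfies $|\phi_j-\phi_{jk}|\le\pi$. Then
\begin{equation}
\label{eq:pair}
c_{jk}+\kappa^{m_{jk}}c_{kj}\ \ge\ r_jr_k\,\Lambda(\phi_j,\phi_{jk})\ \ge\ 0.
\end{equation}
Indeed, for $j,k\ne0$ the first two expressions differ by $(r_jg(\phi_j)-r_kg(\phi_{jk}))^2$, by \eqref{eq:p}. If $j=0$ or $k=0$ they are equal, because $g$ vanishes on $2\pi\Z$. Since the triple is admissible, (b) follows.

\emph{Cycles.} On a negative arc $(j,k)$ we have $r_j,r_k>0$ and $p(\phi_j,\phi_{jk})>0$. Therefore $|\phi_j-\phi_{jk}|<\pi$ by \eqref{eq:p}, and $m_{jk}\le0$ by Lemma~\ref{lem:kernel} (iii).

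Consider a cycle of negative arcs, and suppose first that $m_{jk}=0$ on all of them. If one of these arcs had $\phi_j=0$, then $0\le\phi_k<\pi$ and $p(0,\phi_k)=-\sin\phi_k\le0$, which is impossible. So all phases on the cycle lie in $(0,2\pi)$, and in particular the cycle avoids the index $0$. Now $c_{jk}<0$ means $r_j\alpha(\phi_j)<r_kp(\phi_j,\phi_k)$, and Lemma~\ref{lem:kernel} (iv) gives
\[ r_jU(\phi_j)<r_kU(\phi_k). \]
This cannot hold all the way around a cycle.

Consequently the sum $m$ of the $m_{jk}$ along the cycle is at most $-1$. The increments $\phi_{jk}-\phi_j$ add up to $2\pi m$, so the intervals between $\phi_j$ and $\phi_{jk}$ cover $\R$ modulo $2\pi$. One of them meets $J$ in a set of positive length. For that arc the last inequality in \eqref{eq:pair} is strict, by Lemma~\ref{lem:kernel} (ii). Multiplying the inequalities $c_{kj}\ge\kappa^{-m_{jk}}|c_{jk}|$ along the cycle, we obtain
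\[ \prod c_{kj}>\kappa\prod|c_{jk}|. \]
The bound on the affinity says that $\prod q_{jk}\le\kappa\prod q_{kj}$. Together these give (c).

\emph{The contradiction.} By Lemma~\ref{lem:weights}, all $f_{jk}$ vanish. By \eqref{eq:rowsum} and Lemma~\ref{lem:kernel} (i), every $j\ge1$ with $x_j\ne0$ has $\phi_j\in[\theta,\theta+\pi]$. Fix such a $j$, and let $k\ge1$ satisfy $q_{jk}>0$, so that $c_{jk}=c_{kj}=0$. Since $\alpha(\phi_j)>0$, the equation $c_{jk}=0$ forces $r_k>0$ and $p(\phi_j,\phi_k)>0$. Hence $\phi_k\in[\theta,\theta+\pi]$ and $|\phi_j-\phi_k|<\pi$. By \eqref{eq:pair} we have $\Lambda(\phi_j,\phi_k)=0$, so $\phi_k=\phi_j$ by Lemma~\ref{lem:kernel} (ii). Then $c_{jk}=0$ gives $r_k=r_j$.

Thus $x_k=x_j$ for all such $k$, and \eqref{eq:row} reduces to $(s_j+z)x_j=\xi v_j$. As $\Im z>0$, this implies $\xi v_j>0$ and $\Im x_j<0$. But then $w_j>0$ and $f_{0j}=-\xi w_j\Im x_j>0$, a contradiction.
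\end{proof}

\begin{corollary}
\label{cor:dstable}
The matrix $A+tvw^T$ is D-stable for every $t>0$ in each of the following cases:
\begin{itemize}
\item[(i)] $(A,v,w)$ is admissible, $A$ is irreducible, and $\aff(A,v,w)\le2\pi$;
\item[(ii)] $A$ is a symmetric M-matrix with $\dim\ker A\le1$, and $v,w>0$ satisfy
\[ \max_j\frac{w_j}{v_j}\le e^{2\pi}\min_j\frac{w_j}{v_j}. \]
\end{itemize}
\end{corollary}

\begin{proof}
By Observations~\ref{obs:scaling} and~\ref{obs:hilbert}, $\aff(A,tv,w)\le2\pi$. Zero is not an eigenvalue, by Observation~\ref{obs:real}. Apply Theorem~\ref{thm:main} (i) with $F=2\pi$.
\end{proof}

The symmetrizable case \cite[Corollary 2.14 (ii)]{BR} corresponds to affinity zero. In \cite{BR}, Lyapunov diagonal stability is mentioned as a possible route to the conjecture. Corollary~\ref{cor:dstable} cannot be obtained in that way.

\begin{example}
Let
\[ A=\begin{bmatrix}100&-100&0\\-100&101&-1\\0&-1&1\end{bmatrix},\qquad v=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad w=\begin{bmatrix}1\\2\\1\end{bmatrix}. \]
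Then $B_t=A+tvw^T$ is D-stable for all $t>0$, but it is not Lyapunov diagonally stable for large $t$. Suppose otherwise that $E_tB_t+B_t^TE_t$ is positive definite along a sequence $t\to\infty$, with $E_t$ positive diagonal of trace one. Let $E$ be a limit point of the $E_t$. Division by $t$ gives $(x^TEv)(w^Tx)\ge0$ for all $x$, so $E$ is a positive multiple of $\diag(w)$. It follows that $x^T\diag(w)Ax\ge0$ whenever $w^Tx=0$. For $x=(3,2,-7)^T$ this expression equals $-1$.
\end{example}

\subsection{Counterexamples and sharpness}
\label{sec:sharp}

\begin{example}
\label{ex:counter}
Conjecture 2.16 of \cite{BR} is false for $n=3$. Take
\[ H=\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad v=\begin{bmatrix}100\\1\\1\end{bmatrix},\qquad w=\begin{bmatrix}0.01\\0.01\\1\end{bmatrix}. \]
The matrix $H$ is symmetric and irreducible, with $\rho(H)=2$. For $B=2I-H+vw^T$ we find
\[ \det(B+zI)=z^3+6.01z^2+11.04z+104.04. \]
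Since $6.01\cdot11.04<104.04$, the Routh--Hurwitz criterion shows that $B$ has two eigenvalues with negative real part. Here $d(v,w)=\log10^4\approx9.21$.
\end{example}

To bring the distance down to $2\pi$ we use longer paths, and a vector whose entries trace half a turn of a logarithmic spiral.

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Let $n=N+1\ge3$. Let $L$ be the Laplacian of the path on $n$ vertices, with diagonal $(1,2,\dots,2,1)$ and entries $-1$ next to the diagonal, and let $M=\diag(\frac12,1,\dots,1,\frac12)$. Put
\[ \delta=F/2,\qquad \zeta=e^{-(\delta+\i\pi)/N},\qquad z_N=\zeta+\zeta^{-1}-2,\qquad x=(1,\zeta,\dots,\zeta^N)^T, \]
and, for $\varepsilon\ge0$,
\[ v_\varepsilon=e_1+e^{-\delta}e_n+\varepsilon\one,\qquad w_\varepsilon=e_1+e^{\delta}e_n+\varepsilon\one,\qquad G_\varepsilon(z)=w_\varepsilon^T(L+zM)^{-1}v_\varepsilon. \]
The functions $G_\varepsilon$ are holomorphic and nonconstant in the upper half plane. This half plane contains $z_N$, since $\Im z_N=2\sinh(\delta/N)\sin(\pi/N)$. Using $\zeta^N=-e^{-\delta}$, one checks row by row that
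\[ (L+z_NM)x=\tfrac12(\zeta^{-1}-\zeta)\,v_0,\qquad w_0^Tx=0. \]
Hence $G_0(z_N)=0$. By Rouch\'e's theorem, $G_\varepsilon+1/t$ has a zero $z$ in any prescribed neighbourhood of $z_N$, for all sufficiently small $\varepsilon>0$ and all sufficiently large $t$. By \eqref{eq:det}, $-z$ is then an eigenvalue of $A+tvw^T$, where
\[ A=M^{-1/2}LM^{-1/2},\qquad v=M^{-1/2}v_\varepsilon,\qquad w=M^{-1/2}w_\varepsilon. \]
The matrix $A$ has the required form, $v,w>0$, and all ratios $w_j/v_j$ lie in $[1,e^F]$. As $N\to\infty$ we have $N^2z_N\to(\delta+\i\pi)^2$, and therefore
\[ |\arg(-z_N)|\to\pi-2\arctan\frac\pi\delta=2\arctan\frac F{2\pi}. \]

Given $\lambda\in S(F)$, we can thus choose $N$, $\varepsilon$ and $t$ so that $A+tvw^T$ has an eigenvalue whose argument exceeds $|\arg\lambda|$ in absolute value. Replace $w$ by $(1-s)w+sv$, $0\le s\le1$. The ratios stay in $[1,e^F]$, the eigenvalues avoid $(-\infty,0]$ by Observation~\ref{obs:real}, and at $s=1$ the matrix is symmetric. So the largest absolute argument of an eigenvalue moves continuously to $0$, and it equals $|\arg\lambda|$ for some $s$. The spectrum is closed under conjugation, so a positive multiple of the resulting matrix has the eigenvalue $\lambda$.
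\end{proof}

\begin{remark}
For $F>2\pi$ the proof gives a symmetric $A$ and $v,w>0$ with $d(v,w)\le F$ such that $A+tvw^T$ is unstable for \emph{all} large $t$. So $2\pi$ is also the exact threshold for the second conjecture of Bierkens and Ran \cite[Conjecture 2.17]{BR}, on stability for large $t$.
\end{remark}

\subsection{Positive principal minors}
\label{sec:minors}
If $B$ has positive principal minors, then $\det(B+zI)$ has positive coefficients. Hershkowitz \cite{Hershkowitz} showed that every monic polynomial with positive coefficients arises in this way. The matrices covered by the conjecture already realize all of them.

\begin{proposition}
Let $n\ge2$, and let $P(z)=z^n+\sum_{k=1}^nc_kz^{k-1}$ with all $c_k>0$. There are a symmetric, irreducible, tridiagonal, singular M-matrix $A$ and vectors $v,w>0$ such that $\det(A+vw^T+zI)=P(z)$.
\end{proposition}

\begin{proof}
Let $A=\varepsilon L$, with $L$ the path Laplacian. We have to solve
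\begin{equation}
\label{eq:inverse}
w^T\adj(A+zI)\,v=P(z)-\det(A+zI).
\end{equation}
Take first $v=e_n$. The $k$th entry of $\adj(A+zI)e_n$ is $\varepsilon^{n-k}P_k(z)$, where $P_k$ is the leading principal minor of $A+zI$ of order $k-1$. The $P_k$ form a basis of the polynomials of degree less than $n$, so \eqref{eq:inverse} is a nonsingular linear system for $w$. As $\varepsilon\to0$ we have $P_k\to z^{k-1}$ and $\det(A+zI)\to z^n$, and hence $\varepsilon^{n-k}w_k\to c_k$. Fix $\varepsilon$ so small that $w>0$. By continuity, \eqref{eq:inverse} still has a positive solution when $v$ is a positive vector close to $e_n$.
\end{proof}

\subsection{Transient growth and interlacing}
\label{sec:further}
Eigenvalues alone do not control the exponential of a nonnormal matrix. For symmetric $A$, strictly below the threshold, Proposition~\ref{prop:sign} does.

\begin{proposition}
For $0<F<2\pi$ there is a constant $K$, depending only on $F$, such that
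\[ \|e^{-t(A+vw^T)}\|\le K\qquad(t\ge0) \]
for every symmetric M-matrix $A$, of any order, and all $v,w>0$ with $d(v,w)\le F$.
\end{proposition}

\begin{proof}
By continuity we may assume that $A$ is nonsingular. Fix $\theta\in(\pi/4,\pi/2)$ with $\kappa=e^{2\pi\cot\theta}>e^F$, and put $\eta=1-e^F/\kappa$. Let $\arg z=2\theta$, $R=(A+zI)^{-1}$ and $y=-\Im(Rv)$, and let $y^\pm$ be the positive and negative parts of $y$. Apply Proposition~\ref{prop:sign} with $w_j$ replaced by $v_j$ where $y_j\ge0$, and by $\kappa v_j$ elsewhere. This gives $v^Ty^+\ge\kappa\,v^Ty^-$. Choose $c>0$ with $cv\le w\le ce^Fv$. Then
\[ -\Im G(z)=w^Ty\ge c\,(v^Ty^+-e^Fv^Ty^-)\ge c\eta\,v^Ty=c\eta\,|Rv|^2\Im z. \]
Since $R=R^T$, we may interchange $v$ and $w$ to get $-\Im G(z)\ge c^{-1}e^{-F}\eta\,|Rw|^2\Im z$. The geometric mean of these bounds yields $|1+G(z)|\ge\eta e^{-F/2}|Rv||Rw|\Im z$. Therefore
\[ \|z(B+zI)^{-1}\|=|z|\,\Bigl\|R-\frac{Rvw^TR}{1+G(z)}\Bigr\|\le K_0:=\frac{1+e^{F/2}/\eta}{\sin2\theta} \]
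on the ray $\arg z=2\theta$, and by conjugation on $\arg z=-2\theta$. By Theorem~\ref{thm:main} (i) and Observation~\ref{obs:real}, $z(B+zI)^{-1}$ has no pole in the closed sector $|\arg z|\le2\theta$. It tends to $I$ at infinity, so by the maximum principle the bound holds throughout that sector.

For $t>0$, integrate $e^{tz}(B+zI)^{-1}/2\pi\i$ along the contour $\Gamma$ formed by the arc $|z|=1/t$, $|\arg z|\le2\theta$, and the parts of the two rays beyond it. The result is $e^{-tB}$. Its norm is at most $(K_0/2\pi)\int_\Gamma|e^{tz}|\,|dz|/|z|$, which is finite and independent of $t$.
\end{proof}

For a reversible Markov chain, Cauchy interlacing shows that the spectral gap is at least the decay rate of the chain killed at any one state. This inequality survives up to affinity $2\pi$.

\begin{corollary}
\label{cor:interlace}
Let $-Q$ be the generator of an irreducible Markov chain on $\{0,\dots,n\}$. Suppose that its transition rates have a symmetric zero pattern and cycle affinities at most $F>0$. Let $A$ be obtained from $Q$ by deleting row and column $0$, and let $\tau$ be the smallest real eigenvalue of $A$. Then every nonzero eigenvalue $\lambda$ of $Q$ satisfies $\lambda-\tau\in S(F)\cup\{0\}$. In particular, $\Re\lambda\ge\tau$ if $F\le2\pi$.
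\end{corollary}

\begin{proof}
Write $Q=\left[\begin{smallmatrix}\gamma&-w^T\\-v&A\end{smallmatrix}\right]$. Irreducibility gives $\tau>0$, and $(A-\tau I,v,w)$ is admissible with affinity at most $F$. If $A-\lambda I$ is invertible, then $\lambda$ is an eigenvalue of $Q$ exactly when
\[ f(\lambda):=\gamma-\lambda-w^T(A-\lambda I)^{-1}v=0. \]
On $(-\infty,\tau)$ the inverse exists and is nonnegative. So $f$ is strictly decreasing there, and its only zero there is $0$. If $\Im\lambda<0$ and $\lambda-\tau\notin S(F)$, then Proposition~\ref{prop:sign} with $z=\tau-\lambda$ shows that $A-\lambda I$ is invertible and that $\Im f(\lambda)>0$. The case $\Im\lambda>0$ follows by conjugation.
\end{proof}

\section{Conclusion}
For admissible triples we have determined the exact region in which the eigenvalues of $A+vw^T$ can lie under a bound on the affinity. The region enters the left half plane precisely when the bound exceeds $2\pi$. The conjecture of Bierkens and Ran is therefore false as stated, but true up to Hilbert distance $2\pi$. The threshold is optimal for the class as a whole. An individual triple may be D-stable at larger affinity, and our results do not cover triples whose zero pattern is not symmetric.

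\appendix
\section{Details on the motivating algorithms}
\label{app:flow}
Let $H\ge0$ be irreducible, of order $n\ge2$, with a symmetric zero pattern. Put
\[ \chi(H)=\max\ \log\prod_{l=1}^m\frac{h_{j_{l-1}j_l}}{h_{j_lj_{l-1}}}, \]
where the maximum is over all simple paths and cycles $j_0,\dots,j_m$ in the graph of $H$. Directly from the definitions,
\begin{equation}
\label{eq:chi}
\aff(\rho(H)I-H,\,y,\,y)=\chi(H)\qquad\text{for every }y>0.
\end{equation}
If $H$ is \emph{reversible}, meaning that $\nu_jh_{jk}=\nu_kh_{kj}$ for some $\nu>0$, then $\chi(H)=\log(\max_j\nu_j/\min_j\nu_j)$.

\begin{proposition}
Let $H$ be as above, and let $y>0$ be its Perron vector of norm one.
\begin{itemize}
\item[(i)] If $\chi(H)\le2\pi$, then $(y,\rho(H))$ is a locally asymptotically stable equilibrium of \eqref{eq:ode} for every positive diagonal $C$.
\item[(ii)] For every $F>2\pi$ there are a reversible $H$ with $\chi(H)\le F$ and a positive diagonal $C$ for which this equilibrium is unstable.
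\end{itemize}
\end{proposition}

\begin{proof}
By the computation in \cite[Proposition A.3]{BR}, the linearization of \eqref{eq:ode} at $(y,\rho(H))$ is similar to $-C(\rho(H)I-H+yy^T)$. Part (i) follows from \eqref{eq:chi} and Corollary~\ref{cor:dstable} (i).

For (ii), take $(A,v,w)$ from Theorem~\ref{thm:main} (ii) such that $A+vw^T$ has an eigenvalue with negative real part. Let $x>0$ satisfy $Ax=0$ and $w^Tx=1$, and put
\[ T=\diag\bigl(\sqrt{x_j/w_j}\bigr),\qquad E=\diag(x_j/v_j),\qquad y_j=\sqrt{x_jw_j}. \]
Then $|y|=1$ and $y=T^{-1}x=Tw=ET^{-1}v$. For large $\gamma$, the matrix $H=\gamma I-ET^{-1}AT$ is nonnegative, irreducible and reversible, with Perron pair $(y,\gamma)$. By \eqref{eq:chi} and Observations~\ref{obs:scaling} and~\ref{obs:hilbert}, $\chi(H)\le F$. With $C=E^{-1}$ we obtain
\[ C(\rho(H)I-H+yy^T)=T^{-1}(A+vw^T)T, \]
which has an eigenvalue with negative real part.
\end{proof}

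\begin{remark}
The mean dynamics of differential temporal difference learning with a global clock are governed by $D(I-P+\eta\one\one^T)$. Here $P$ is the irreducible transition matrix of the target policy, $D$ contains the visit frequencies, and $\eta>0$ is a step size ratio. Blaser, Wang and Zhang \cite{BWZ} proved stability on policy, for small $\eta$, and for doubly stochastic $P$. Antrobius and Zhang \cite{AZ} showed that it can fail in general. By \eqref{eq:chi} and Corollary~\ref{cor:dstable}, stability holds for all $D$ and all $\eta$ whenever $P$ has a symmetric zero pattern and $\chi(P)\le2\pi$.
\end{remark}

\end{document}
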